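# When Are Predictions Enough? Minimax Efficiency of Composition-Free Inference under Blockwise Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

With non-monotone missing data, the efficient estimator involves compositions of conditional expectations. Prediction-powered methods avoid them by using one prediction per observed pattern. We determine how much this can cost, for every distribution of patterns missing completely at random and with no restriction on the dependence among modalities. The worst-case ratio to the efficiency bound is the value of an explicit semidefinite program. It is attained by fixed weights, and neither oracle tuning nor nonlinear recalibration improves it. We then characterize the designs with bounded loss by an inequality between prediction errors and the efficiency bound, with constants free of the number of modalities and of the fraction of complete cases. Two families are solved in closed form up to absolute constants. When modalities go missing independently, the loss is the reciprocal of the probability that at most one is missing. For exchangeable patterns, the loss is given by a weighted Hardy constant. This yields designs containing every nonempty pattern, with a vanishing fraction of complete cases, on which a tuning-free estimator is within a constant factor of efficient for every distribution.

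**Keywords:** Data integration; Hardy inequality; Minimax efficiency; Non-monotone missingness; Prediction-powered inference; Semiparametric theory.

## 1 Introduction

When datasets record different subsets of modalities, pre-trained models can predict the quantity of interest from whichever subset is present. Xu, Testa, Lei and Roeder (2025) showed how to combine such predictions into valid estimators. They traced the difficulty of the efficient estimator to compositions of conditional expectations, and removed these through their Restricted Anova hierarchY (RAY) approximation. Their IBM(Adaptive) estimator then optimizes over all unbiased linear combinations of the predictions.

This raises the question of what is lost. An analyst knows the pattern frequencies, but rarely knows how the modalities depend on each other. We therefore ask which frequencies guarantee that predictions alone come close to the efficiency bound, and which estimator gives the best guarantee.

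**Target parameter.** The full data are $Z=(X_1,\dots,X_M)\sim P$, where each modality is a random vector of arbitrary dimension. The target is a scalar with full-data influence function $\psi\in L^2_0(P)$, $\psi\ne0$. For a mean $\theta^\star=\mathbb E[a(Z)]$, this is $\psi=a(Z)-\theta^\star$. For a contrast of a Z-estimand, it is the corresponding linear combination of the estimating functions. We call $(P,\psi)$ an *instance*.

**Blockwise missing patterns.** We observe independent copies of $(R,X_R)$, where $R\subseteq[M]=\{1,\dots,M\}$. The law $\pi$ of $R$ is the *design*, and $Q$ is its support, which may contain $\emptyset$.

**Assumption 1.1.** (a) $R$ is independent of $Z$. (b) $p:=\pi_{[M]}>0$.

Let $H_r$ be the space of centered square-integrable functions of $X_r$. Write $A_r=\mathbb E[\,\cdot\mid X_r]$ and $\mathcal M=\sum_r\pi_rA_r$. The nonparametric efficiency bound (Robins et al., 1994; Tsiatis, 2006; Berrett, 2024) is
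$$
V_{\rm eff}=\langle\psi,\mathcal M^{-1}\psi\rangle=\min\Big\{\sum_{r\in Q}\pi_r\|h_r\|^2:\ h_r\in H_r,\ \sum_{r\in Q}\pi_rh_r=\psi\Big\}.\tag{1}
$$
The unique minimizer is $h_r=A_r\mathcal M^{-1}\psi$. Jensen's inequality gives $V_{\rm eff}\ge\|\psi\|^2$.

**Composition-free estimators.** The ideal prediction from pattern $s$ is $f_s=A_s\psi$, with error $e_s=\|\psi-f_s\|^2$. In particular $f_\emptyset=0$ and $f_{[M]}=\psi$. A system of *weights* $\alpha$, indexed by nonempty patterns $s\subseteq r$ in $Q$, defines the estimating function $\phi_R$ by
$$
\phi_r=\sum_{s\subseteq r}\alpha_{r,s}f_s,\qquad\text{subject to}\qquad\sum_{r\supseteq s}\pi_r\alpha_{r,s}=\mathbb I(s=[M]).\tag{2}
$$
This is class (17)–(18) of Xu et al. (2025), reparametrized. The constraint keeps the estimating equation valid when the $f_s$, $s\neq[M]$, are replaced by arbitrary models.

The asymptotic variance is $V_\alpha=\sum_r\pi_r\|\phi_r\|^2$. With ideal predictions and oracle tuning, IBM(Adaptive) attains $V_{\rm ad}=\inf_\alpha V_\alpha$.

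We also allow nonlinear use of the predictions. Let $V_{\rm cf}$ be the minimum in (1) when each $h_r$ must be a function of $(f_s:s\in Q,\ s\subseteq r)$. This is the efficiency bound after every record has been replaced by its predictions. Then
$$
V_{\rm eff}\le V_{\rm cf}\le V_{\rm ad}\le V_\alpha .
$$
Our subject is the *loss* of a design,
$$
\Gamma(\pi)=\sup_{(P,\psi)}\frac{V_{\rm cf}}{V_{\rm eff}} .
$$
Complete-case analysis shows that $1\le\Gamma(\pi)\le1/p$.

### 1.1 Related work

**Prediction-powered inference.** The framework of Angelopoulos et al. (2023) was extended to general patterns by Chen et al. (2025), Zhao and Candès (2025) and Xu et al. (2025). The closest work to ours is the revision of the last paper (Xu et al., 2026). It gives a residual condition for RAY to be efficient, and verifies it for monotone patterns and under certain independence assumptions. Otherwise it bounds the gap in terms of the dependence between modalities and a defect of the pattern set. Those results concern one estimator and, beyond monotone patterns, depend on the unknown distribution. Ours depend only on $\pi$, and they include lower bounds for all composition-free estimators.

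**Semiparametric theory and non-monotone missingness.** Berrett (2024) attains (1) by iterated nonparametric regression under smoothness assumptions. Huang et al. (2025) study designs whose incomplete records contain a single block. These methods learn new functions of the raw modalities. Our lower bounds identify the designs for which some such additional access is unavoidable.

**Optimal linear combinations.** For a given covariance matrix, minimizing $V_\alpha$ is a best linear unbiased estimation problem, as in Schaden and Ullmann (2020) and Cowen-Breen et al. (2026). Their optimality statements treat the combined variables as the data. Our benchmark can use the modalities from which those variables were computed.

**Tools.** Writing a worst case as a program over Gram matrices follows performance estimation in optimization (Drori and Teboulle, 2014; Taylor et al., 2017). We realize Gram matrices by additive secret sharing (Ito et al., 1987). Section 4.2 uses the weighted Hardy inequality (Muckenhoupt, 1972). Its estimator averages the classical monotone estimator, also familiar from randomized telescoping sums (Rhee and Glynn, 2015), over orderings in the manner of Shapley (1953).

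### 1.2 Contributions

First, we compute $\Gamma(\pi)$ exactly for every design (Theorem 3.1). It is the value of a semidefinite program of size polynomial in $|Q|$, and one fixed system of weights attains it. It equals one precisely for monotone designs.

Second, we characterize bounded loss (Theorem 3.4). We define an index $\Lambda(\pi)$ that compares prediction errors with the efficiency bound, and prove
$$
\Lambda/4\le\Gamma\le38\,\Lambda^2
$$
for every design. Neither exponent can be improved. The upper bound is achieved by averaging telescoping sums along nested patterns. So whenever any composition-free estimator has bounded loss, one of this form does too.

Third, we give explicit answers and explicit estimators, optimal up to absolute constants, for all independent designs and all exchangeable designs (Theorems 4.1 and 4.2). The loss can be exponential in $M$, and it can also stay bounded as $p\to0$. On one natural design, our closed-form estimator loses a factor of order $\log^2M$, while oracle-tuned IBM(RAY) loses at least order $\sqrt M/\log M$.

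### 1.3 Organization and notation

Section 2 gives a small example. Section 3 treats arbitrary designs, Section 4 gives the explicit solutions, and Section 5 concludes. All proofs are in Appendix A.

Norms and inner products of random variables are those of $L^2$. We write $Q^+=Q\setminus\{\emptyset\}$ and $\lambda_s=\pi\{r:r\supseteq s\}$. An *up-set* is a family $\mathcal U\subseteq Q$ closed under taking supersets in $Q$. The symbol $\asymp$ denotes equality up to constant factors.

## 2 Warm-up example: two modalities with ideal predictions

Let $M=2$ and $\pi_{\{1\}}=\pi_{\{2\}}=(1-p)/2$. Take jointly Gaussian standard variables $F,U,U'$, with $F$ independent of $(U,U')$ and $\mathrm{Corr}(U,U')=1/2$. Set
$$
X_1=(F,U),\qquad X_2=(F,U'),\qquad\psi=F+U-U'.
$$
The decomposition $\psi=(F/2+U)+(F/2-U')$ needs no complete records. By (1), it gives $V_{\rm eff}\le5/(1-p)$.

The ideal predictions are $f_{\{1\}}=F+U/2$ and $f_{\{2\}}=F-U'/2$. The squared distance from $\psi$ to their span is $9/17$. Whatever the weights, the complete records must estimate this residual, so
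$$
\frac{V_{\rm ad}}{V_{\rm eff}}\ge\frac{9(1-p)}{85\,p}.
$$

Each prediction mixes two components in the proportions that are best for predicting. Estimation needs other proportions, and reweighting cannot recover them. Lemma 3.3 shows that an obstruction of this kind can be planted in every instance.

## 3 Minimax efficiency for blockwise missingness

### 3.1 The exact loss and minimax weights

Let $\mathcal G$ be the set of Gram matrices of Hilbert-space vectors $(f_s,h_s)_{s\in Q^+}$ that satisfy
$$
\begin{gathered}
\langle f_{[M]}-f_r,\,f_s\rangle=\langle f_{[M]}-f_r,\,h_s\rangle=0\qquad(s\subseteq r),\\
\Big\|f_{[M]}-\sum_s\pi_sh_s\Big\|^2=0,\qquad\sum_s\pi_s\|h_s\|^2\le1 .
\end{gathered}\tag{3}
$$
These are linear constraints on a positive semidefinite matrix $G$. The variance $V_\alpha=V_\alpha(G)$ is also linear in $G$.

Parametrize the affine space of weights by a free vector $z$. Then $V_\alpha(G)=(1,z^\top)\,T(G)\,(1,z^\top)^\top$, where the symmetric matrix $T(G)$ is linear in $G$.

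**Theorem 3.1.** *For every design,*
$$
\Gamma(\pi)=\sup_{(P,\psi)}\frac{V_{\rm ad}}{V_{\rm eff}}=\min_\alpha\sup_{(P,\psi)}\frac{V_\alpha}{V_{\rm eff}}
=\max\big\{\gamma:\ G\in\mathcal G,\ T(G)\succeq\mathrm{diag}(\gamma,0,\dots,0)\big\}.
$$
*The value of $\Gamma(\pi)$ is unchanged if $Z$ is required to be jointly Gaussian and $\psi$ linear.*

The minimizing weights depend only on $\pi$. For a vector target they can be applied to every contrast, so the asymptotic covariance matrix is at most $\Gamma(\pi)$ times the efficient one in the positive semidefinite order. Tuning can help at a particular distribution, but it cannot improve this guarantee.

**Corollary 3.2.** *$\Gamma(\pi)=1$ if and only if $Q$ is totally ordered by inclusion.*

### 3.2 A characterization through prediction errors

To see which designs have small loss, define
$$
V_{\rm pred}=\int_0^{\|\psi\|^2}\frac{dt}{\pi\{r:e_r\le t\}},\qquad\qquad\Lambda(\pi)=\sup_{(P,\psi)}\frac{V_{\rm pred}}{V_{\rm eff}}.\tag{4}
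$$
The quantity $V_{\rm pred}$ uses only the variance of $\psi$ and the distribution of the prediction error $e_R$. For a monotone design it equals $V_{\rm eff}$.

In a non-monotone design, $V_{\rm eff}$ can be much smaller than $V_{\rm pred}$, because patterns that predict poorly may still estimate different parts of $\psi$. The next lemma shows that a composition-free estimator can be prevented from exploiting this.

**Lemma 3.3 (Masking).** *For every design and instance, there is another instance with*
$$
V'_{\rm eff}\le V_{\rm eff}\qquad\text{and}\qquad V'_{\rm cf}\ge V_{\rm pred}/4 .
$$

The construction gives each pattern a Brownian motion that ends at $\psi$, observed at the time $\|f_r\|^2$. This extra information cannot harm the efficient estimator. However, it enters all the predictions in a correlated way that no recombination removes.

For the converse, take a chain $\emptyset=s_0\subsetneq s_1\subsetneq\dots\subsetneq s_n=[M]$ with $s_1,\dots,s_n\in Q$. It defines weights through
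$$
\phi_{s_i}=(f_{s_i}-f_{s_{i-1}})/\pi_{s_i},
$$
with $\phi_r=0$ off the chain. We call convex combinations of these *chain weights*.

**Theorem 3.4.** *For every $M$ and every design,*
$$
\frac{\Lambda(\pi)}4\le\Gamma(\pi)\le38\,\Lambda(\pi)^2 .
$$
*Moreover, there are chain weights, depending only on $\pi$, such that $V_\alpha\le38\,\Lambda(\pi)^2\,V_{\rm eff}$ for every instance.*

The difficulty in the upper bound is that $\Lambda$ supplies accurate patterns at each frequency, but does not say that they are nested. The proof obtains nesting by applying the definition of $\Lambda$ to an auxiliary target, which a pattern can predict well only if it contains a pattern selected at the previous scale.

**Remark 3.5.** The numbers $\lambda_s$ are the almost-eigenvalues in the RAY decomposition. Theorem 3.4 turns them into a diagnostic: for any nonempty sets $s_1,\dots,s_n$,
$$
\Gamma(\pi)\ge\frac{\Lambda(\pi)}4\ge\frac14\cdot\frac{1/\lambda_{s_1\cup\dots\cup s_n}}{\sum_i1/\lambda_{s_i}}.\tag{5}
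$$
Small loss therefore requires $1/\lambda_s$ to be approximately subadditive.

For all designs in Section 4 we will find $\Gamma\asymp\Lambda$. The square is nevertheless needed in general.

**Proposition 3.6.** *For every integer $K\ge2$ there is a design with*
$$
\Lambda\le12\cdot2^K\qquad\text{and}\qquad\Gamma\ge\frac{(2^K-1)^2}{12K(K+2)} .
$$

## 4 Explicit solutions

Throughout this section, $M\ge2$.

### 4.1 Independently missing modalities

Suppose that modality $j$ is observed with probability $\beta_j\in(0,1]$, independently over $j$. Write $-j=[M]\setminus\{j\}$, and put
$$
o_j=\frac{1-\beta_j}{\beta_j},\qquad\rho=\mathbb P(|R|\ge M-1)=p\Big(1+\sum_jo_j\Big).
$$
Consider the estimating function
$$
\phi_{[M]}=\frac1\rho\Big\{\psi+\sum_jo_j(\psi-f_{-j})\Big\},\qquad\phi_{-j}=\frac{f_{-j}}\rho,\qquad\phi_r=0\ \text{ otherwise}.\tag{6}
$$

**Theorem 4.1.** *For every independent design,*
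$$
\frac1{8\rho}\le\Gamma(\pi)\le\frac1\rho .
$$
*The estimating function (6) has the form (2), and its variance is at most $V_{\rm eff}/\rho$ for every instance.*

Thus an estimator that discards every record with two or more missing modalities is minimax among composition-free estimators, up to a factor of 8. With twenty modalities, each observed half the time, the loss exceeds 6,000.

### 4.2 Exchangeable patterns

Suppose that $\pi_r$ depends only on $|r|$. Define
$$
p_l=\mathbb P(|R|=l),\qquad q_l=\mathbb P(|R|\ge l),\qquad v_l=\frac{M-l}{l}.
$$
Put $w_0=1/q_1$ and $w_l=1/q_{l+1}-1/q_l$ for $1\le l<M$. Let $\bar f_l(r)$ be the average of $f_s$ over the $l$-element subsets $s$ of $r$. We propose
$$
\phi_r=\sum_{l=1}^{|r|}\frac{\bar f_l(r)-\bar f_{l-1}(r)}{q_l}=\sum_{l=0}^{|r|-1}w_l\,\{f_r-\bar f_l(r)\}.\tag{7}
$$
For $l\ge1$, we have $w_l=0$ whenever $p_l=0$. So (7) uses only predictions from patterns in $Q$. Its performance is governed by
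$$
B(\pi)=\max_{1\le k<M}\Big(\sum_{j=1}^k\frac{p_j}{v_j}\Big)\Big(\sum_{l=k}^{M-1}w_lv_l\Big).\tag{8}
$$

**Theorem 4.2.** *For every exchangeable design,*
$$
\max\{1,\,B/16\}\le\Gamma(\pi)\le\big(1+\sqrt{1+B}\big)^2 .
$$
*The estimating function (7) has the form (2), and its variance is at most $(1+\sqrt{1+B})^2\,V_{\rm eff}$ for every instance.*

**Corollary 4.3.** *Let $q_l=l^{-a}$ for $1\le l\le M$, with $a>0$ fixed. As $M\to\infty$,*
$$
\Gamma(\pi)\asymp\begin{cases}1,&a<1,\\ \log^2M,&a=1,\\ M^{a-1},&a>1.\end{cases}
$$

For $a<1$, all $2^M-1$ nonempty patterns occur and the complete-case fraction $M^{-a}$ tends to zero. Even so, (7) is within a constant factor of efficient for every distribution and target.

**Remark 4.4.** The averages in (7) need not be computed. One can order the observed modalities of each record at random, and replace $\bar f_l(r)$ by the prediction from the first $l$. This takes at most $M$ model evaluations per record. The models need not be ideal either. If each has mean squared error at most $\kappa e_s$, with $\kappa\geq1$, the resulting variance is at most $4\kappa(1+B)V_{\rm eff}$.

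The RAY weights do not share this optimality, even with one tuning parameter per pattern.

**Proposition 4.5.** *For the exchangeable design with $|R|$ uniform on $\{0,\dots,M\}$, we have $\Gamma\asymp\log^2M$. There is an instance on which IBM(RAY), with ideal predictions and any tuning parameters, has variance at least*
$$
\frac{\sqrt M}{2+\log M}\,V_{\rm eff}.
$$

## 5 Discussion

Whether compositions can safely be dropped can be decided from the pattern frequencies. When $\Gamma(\pi)$ is small, fixed weights certify near-efficiency without assumptions on dependence. When it is large, ideal predictions and arbitrary recalibration can both fail, and a uniform guarantee requires other access to the modalities.

These are worst-case results, and the loss at a particular distribution can be much smaller. The lower bounds do not apply to procedures that train on the raw modalities or repeatedly call a generative model. The numerical constants outside Theorem 3.1 are not claimed to be sharp. Missing at random mechanisms are not covered.

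## Appendix

## A Technical details

### A.1 Three constructions

**Lemma A.1 (Realization).** *Let $Y=(Y_s)$ be random vectors indexed by some nonempty subsets of $[M]$. There are modalities $X_1,\dots,X_M$ such that, for every $r$, observing $X_r$ is equivalent to observing $(Y_s)_{s\subseteq r}$ together with noise independent of $Y$.*

*Proof.* Transform each coordinate of $Y_s$ injectively into $(0,1)$. Given $Y$, and independently over $s$, draw shares $(U_{s,j})_{j\in s}$ uniformly subject to their sum being $Y_s$ modulo 1. Set $X_j=(U_{s,j})_{s\ni j}$.

Any proper subfamily of the shares of $Y_s$ consists of independent uniforms, independent of $Y$. The whole family is equivalent to $Y_s$ together with $|s|-1$ such uniforms. ∎

**Lemma A.2 (Augmentation).** *Start from an instance, or from $\psi=0$. Let $\mathcal U_1,\dots,\mathcal U_n$ be nonempty up-sets, and let $t_i\ge0$. There is a pair $(P',\psi')$ with $\|\psi'\|\ge\|\psi\|$ and*
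$$
e'_r=e_r+\sum_it_i\,\mathbb I(r\notin\mathcal U_i)\quad(r\in Q),\qquad V'_{\rm eff}\le V_{\rm eff}+\sum_i\frac{t_i}{\pi(\mathcal U_i)} .
$$

*Proof.* An up-set containing $\emptyset$ equals $Q$ and can be omitted. For the others, take independent $\zeta_i\sim N(0,t_i)$, independent of $Z$. Apply Lemma A.1 to $Y_s=(\zeta_i:s\in\mathcal U_i)$, and append the resulting shares to the modalities.

For $\psi'=\psi+\sum_i\zeta_i$, the predictions are $f'_r=f_r+\sum_{i:r\in\mathcal U_i}\zeta_i$. This gives the formula for $e'_r$. For the variance bound, use $h'_r=h_r+\sum_{i:r\in\mathcal U_i}\zeta_i/\pi(\mathcal U_i)$ in (1). ∎

**An exchangeable Gaussian instance.** Let $G_1,\dots,G_M$ be independent standard normals with average $\bar G$. Let $\psi\sim N(0,\tau)$ be independent of them, and set
$$
X_j=\psi+\sqrt M\,(G_j-\bar G).\tag{9}
$$
Then $\psi$ is the average of all the $X_j$. For $|s|=l\ge1$, the average $\bar X_s$ equals $\psi$ plus independent noise of variance $v_l=(M-l)/l$. The contrasts within $s$ are independent of $(\psi,\bar X_s)$. Hence $e_s=\tau v_l/(\tau+v_l)$.

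### A.2 Proof of Theorem 3.1 and Corollary 3.2

*Instances and Gram matrices.* Normalize an instance so that $V_{\rm eff}=1$. Its predictions and the minimizer in (1) satisfy (3).

Conversely, given $G\in\mathcal G$, take centered Gaussian variables $(f_s,h_s)$ with covariance $G$. Apply Lemma A.1 to $Y_s=(f_s,h_s)$, and put $\psi=f_{[M]}$. Gaussian conditional expectations are linear projections, so (3) gives $A_r\psi=f_r$. Also $h_r\in H_r$, so $V_{\rm eff}\le1$. If $\psi=0$, all the $f_s$ vanish and $V_\alpha(G)=0$.

*Exchanging the extrema.* The set $\mathcal G$ is closed and convex. It is bounded because $\|h_s\|^2\le1/\pi_s$ and $\|f_s\|\le\|f_{[M]}\|\le1$. The function $V_\alpha(G)$ is continuous, linear in $G$ and convex in $\alpha$. The minimax theorem (Sion, 1958) gives
$$
\gamma^\star:=\max_{G\in\mathcal G}\inf_\alpha V_\alpha(G)=\inf_\alpha\max_{G\in\mathcal G}V_\alpha(G).
$$
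Consequently
$$
\Gamma\le\sup\frac{V_{\rm ad}}{V_{\rm eff}}\le\inf_\alpha\sup\frac{V_\alpha}{V_{\rm eff}}\le\gamma^\star.\tag{10}
$$

Take orthonormal vectors $(\zeta_s)_{s\in Q^+}$, and set $f_r=\sum_{s\subseteq r}\zeta_s$ and $h_s=\zeta_s/\pi_s$. After rescaling, this gives $G_0\in\mathcal G$ in which the $f_s$ are linearly independent. Thus $V_\alpha(G_0)\to\infty$ as $\|\alpha\|\to\infty$, and the infimum of $\max_GV_\alpha(G)$ is attained.

*Nonlinear functions do not help.* Suppose the predictions are jointly Gaussian and linearly independent. Let $L_r=\mathrm{span}\{f_s:s\in Q^+,\,s\subseteq r\}$, and let $(\tilde h_r)$ be feasible for $V_{\rm cf}$.

The orthogonal complement of $L_r$ in $L_{[M]}$ is independent of $L_r$. So the projection of $\tilde h_r$ onto $L_{[M]}$ lies in $L_r$. Projecting preserves $\sum_r\pi_r\tilde h_r=\psi$ and does not increase norms. By linear independence, the coefficients of the projections satisfy (2). Hence $V_{\rm cf}=V_{\rm ad}$.

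Apply this to the realization of $G_\epsilon=(1-\epsilon)G^\star+\epsilon G_0$, where $G^\star$ attains $\gamma^\star$. We obtain $\Gamma\ge(1-\epsilon)\gamma^\star$, so equality holds throughout (10). By homogenization, $\inf_\alpha V_\alpha(G)\ge\gamma$ is equivalent to $T(G)\succeq\mathrm{diag}(\gamma,0,\dots,0)$.

*Gaussian modalities suffice.* Realize $G_\epsilon$ with the shares
$$
U_{s,j}=Y_s/|s|+\sigma(N_{s,j}-\bar N_s),
$$
where the $N_{s,j}$ are independent standard Gaussian vectors and $\bar N_s$ is their average over $j\in s$. Now $Z$ is Gaussian and $\psi$ is linear. The shares sum to $Y_s$, so $V_{\rm eff}\le1$ still holds.

As $\sigma\to\infty$, any proper subfamily of the shares, divided by $\sigma$, converges to nondegenerate noise independent of $Y$. Thus $A_r\psi\to f_r$ in $L^2$. The limiting predictions are linearly independent, so $V_{\rm cf}=V_{\rm ad}$ for large $\sigma$, and this value converges to $\inf_\alpha V_\alpha(G_\epsilon)$. ∎

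*Proof of Corollary 3.2.* Suppose $Q^+$ is a chain $s_1\subsetneq\dots\subsetneq s_n$, and put $s_0=\emptyset$. Then
$$
\mathcal M^{-1}\psi=\sum_i(f_{s_i}-f_{s_{i-1}})/\lambda_{s_i}.
$$
Applying $A_{s_k}$ truncates the sum at $k$, so $V_{\rm cf}=V_{\rm eff}$. The same formula gives $V_{\rm eff}=V_{\rm pred}$.

Now suppose that $\Gamma=1$ and that $a,b\in Q$ are incomparable. By Theorem 3.1 and uniqueness in (1), some fixed weights satisfy $\mathcal M^{-1}=\sum_s\alpha_{[M],s}A_s$ on $L^2_0(P)$ for every $P$.

Apply Lemma A.1 to jointly Gaussian standard variables $Y_a,Y_b$ with correlation $\varrho\in(-1,1)$. On their span, each $A_s$ acts as $0$, as $I$, or as the projection $\Pi_a$ or $\Pi_b$ onto one of them. Hence the traces of $\mathcal M$ and $\mathcal M^{-1}$ on this plane do not depend on $\varrho$. Neither does their ratio, which is $\det\mathcal M$.

But on this plane $\mathcal M=cI+c_a\Pi_a+c_b\Pi_b$ with $c,c_a,c_b>0$. Its determinant is $c(c+c_a+c_b)+c_ac_b(1-\varrho^2)$, a contradiction. ∎

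### A.3 Proof of Lemma 3.3

We prove a stronger statement, which is also needed in A.5. Write $x_s=\|f_s\|^2=\|\psi\|^2-e_s$. Let $(d_s)_{s\in Q^+}$ be real numbers. For each $r\in Q^+$, let $y_r$ be a Lipschitz function on $[0,x_r]$ with
$$
y_r(0)=0,\qquad y_r(x_s)=d_s\quad(s\in Q^+,\ s\subseteq r).
$$
We construct an instance with $V'_{\rm eff}\le V_{\rm eff}$ and
$$
d_{[M]}^2\le4\,V'_{\rm cf}\sum_r\pi_r\int_0^{x_r}\dot y_r(u)^2\,du.\tag{11}
$$

*The instance.* By scaling, assume $\|\psi\|=1$. Replace the predictions and the minimizer in (1) by centered Gaussian variables $(f_s,h_s)$ with the same covariance. Let $W^\circ$ be an independent Brownian bridge. Then $W_u=u\psi+W^\circ_u$ is a standard Brownian motion on $[0,1]$.

Apply Lemma A.1 to $Y_s=(f_s,h_s,W_{x_s})$. The $h_s$ remain feasible in (1), so $V'_{\rm eff}\le V_{\rm eff}$. The new predictions are
$$
f'_r=\frac{f_r+W_{x_r}}{1+x_r}.
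$$
To check this, let $k$ be $f_s$ or $h_s$ with $s\subseteq r$. Then $\langle f_r+W_{x_r},k\rangle=(1+x_r)\langle\psi,k\rangle$. For $u\le x_r$, we have $\langle f_r+W_{x_r},W_u\rangle=(1+x_r)u=(1+x_r)\langle\psi,W_u\rangle$. So $\psi-f'_r$ is orthogonal to every coordinate of $Y_s$ for $s\subseteq r$.

*The lower bound.* Put
$$
c_r=\frac{d_r}{1+x_r},\qquad g_r=\int_0^{x_r}\{\dot y_r(u)-c_r\}\,dW_u .
$$
The integrand has ordinary integral $d_r-x_rc_r=c_r$. Since $\langle W_u,f_s\rangle=ux_s$, for $s\subseteq r$ we get
$$
\langle g_r,\,f_s+W_{x_s}\rangle=x_sc_r+(d_s-x_sc_r)=d_s .
$$
Therefore $g_{[M]}-g_r$ is uncorrelated with $(f'_s)_{s\subseteq r}$, and by Gaussianity it is independent of them. Moreover $\langle g_{[M]},\psi\rangle=d_{[M]}/2$, and
$$
\|g_r\|^2=\int_0^{x_r}\dot y_r^2-(2+x_r)c_r^2\le\int_0^{x_r}\dot y_r^2 .
$$

For any $(\tilde h_r)$ feasible for $V'_{\rm cf}$, it follows that
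$$
\frac{d_{[M]}}2=\sum_r\pi_r\langle g_{[M]},\tilde h_r\rangle=\sum_r\pi_r\langle g_r,\tilde h_r\rangle .
$$
Cauchy–Schwarz gives (11).

Finally, let $y(x)=\int_0^xdu/\pi\{r:x_r\ge u\}$. Take $d_s=y(x_s)$, and let $y_r$ be the restriction of $y$ to $[0,x_r]$. Then $d_{[M]}$ and the sum in (11) both equal $V_{\rm pred}$. Hence $V'_{\rm cf}\ge V_{\rm pred}/4$. ∎

### A.4 Proof of Theorem 3.4 and inequality (5)

The bound $\Gamma\ge\Lambda/4$ follows from Lemma 3.3.

For (5), apply Lemma A.2 to $\psi=0$, with $t_i=1$ and $\mathcal U_i=\{r\in Q:r\supseteq s_i\}$. The efficiency bound is at most $\sum_i1/\lambda_{s_i}$. The error is at least 1 unless $r\supseteq\bigcup_is_i$, so $V_{\rm pred}\ge1/\lambda_{\cup_i s_i}$. The case $n=1$ shows that $\Lambda\ge1$. Also $\Lambda\le1/p$, since $V_{\rm pred}\le\|\psi\|^2/p$.

For the upper bound, fix an instance. Let $\phi$ minimize the variance over the polytope of chain weights. Write $c_r=\|\phi_r\|^2$ and $V=\sum_r\pi_rc_r$.

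*Step 1: one good chain suffices.* First-order optimality in the direction of any chain gives
$$
V\le\sum_i\langle\phi_{s_i},f_{s_i}-f_{s_{i-1}}\rangle\le\sum_i\sqrt{c_{s_i}\,e_{s_{i-1}}}.\tag{12}
$$
Here we used $\|f_r-f_s\|^2=e_s-e_r$ for $s\subseteq r$. The inequality remains true if the chain has repeated elements.

*Step 2: selecting the chain.* Put $\delta=1/(4\Lambda+1)$ and $\mu_i=\delta^i$. Fix $n$ with $2\mu_n\le p$. Let $b_i$ be the least $b\ge0$ with $\pi\{c_r>b\}\le\mu_i$.

Start with $\mathcal U_0=Q$ and $t_0=\|\psi\|^2$. Given an up-set $\mathcal U_{i-1}$ of mass at least $\mu_{i-1}\ge2\mu_i$, define
$$
\begin{aligned}
t_i&=\min\big\{t\ge0:\ \pi\{r\in\mathcal U_{i-1}:e_r\le t\}\ge2\mu_i\big\},\\
\mathcal F_i&=\{r\in\mathcal U_{i-1}:\ e_r\le t_i,\ c_r\le b_i\}.
\end{aligned}
$$
Let $\mathcal U_i$ be the up-set generated by $\mathcal F_i$. Since $\pi(\mathcal F_i)\ge2\mu_i-\mu_i=\mu_i$, the construction continues. Every $t_i$ is at most $\|\psi\|^2$. Also $t_n=0$, because $[M]\in\mathcal U_{n-1}$.

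Choose $s_n\in\mathcal F_n$, and then successively choose $s_{i-1}\in\mathcal F_{i-1}$ with $s_{i-1}\subseteq s_i$. Complete this chain with $\emptyset$ and $[M]$. The last step contributes zero to (12), since $e_{s_n}=0$. Writing $S=\sum_{i=1}^nt_i/\mu_i$, we obtain
$$
V^2\le\Big(\sum_{i=1}^n\sqrt{b_it_{i-1}}\Big)^2\le\Big(\sum_{i=1}^nb_i\mu_i\Big)\frac{t_0+S}{\delta}.
$$
If $b<b_i$, then $\mu_i<\pi\{c_r>b\}$. Summing a geometric series,
$$
\sum_ib_i\mu_i=\int_0^\infty\sum_{i:b_i>b}\mu_i\,db\le\frac1{1-\delta}\int_0^\infty\pi\{c_r>b\}\,db=\frac V{1-\delta}.
$$
Hence
$$
V\le\frac{t_0+S}{\delta(1-\delta)}.\tag{13}
$$

*Step 3: bounding $S$.* Apply Lemma A.2, attaching variance $t_i$ to the up-set $\mathcal U_{i-1}$ for $i=1,\dots,n$. The new instance satisfies
$$
V'_{\rm eff}\le V_{\rm eff}+\sum_it_i/\mu_{i-1}=V_{\rm eff}+\delta S .
$$
Suppose $t<t_i$. Then $e'_r\le t$ forces both $r\in\mathcal U_{i-1}$ and $e_r\le t$. By the minimality of $t_i$, we get $\pi\{e'_r\le t\}<2\mu_i$. Summing a geometric series again,
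$$
S=\int_0^{\|\psi\|^2}\sum_{i\ge1:\,t_i>t}\frac1{\mu_i}\,dt\le\frac{2V'_{\rm pred}}{1-\delta}\le\frac{2\Lambda}{1-\delta}\,(V_{\rm eff}+\delta S).
$$
The coefficient of $S$ on the right is $1/2$. Therefore $S\le(4\Lambda+1)V_{\rm eff}$.

Since $t_0\le V_{\rm eff}$ and $\Lambda\ge1$, inequality (13) gives
$$
V\le\frac{(4\Lambda+2)(4\Lambda+1)^2}{4\Lambda}\,V_{\rm eff}\le38\,\Lambda^2\,V_{\rm eff}.
$$

*Step 4: fixed weights.* By the realization in A.2, the minimum of $V_\alpha(G)$ over chain weights is at most $38\Lambda^2$ for every $G\in\mathcal G$. The minimax theorem yields one system of chain weights that satisfies this bound for all $G$, and hence for all instances. ∎

### A.5 Proof of Proposition 3.6

Let $M=3K$. For $1\le j\le M$, give probability $\pi_j=2^{-j}$ to
$$
r_j=\{j\}\cup\{i:1\le i\le j-K\}.
$$
Give probability $\pi_{M+1}=2^{-M}$ to $r_{M+1}=[M]$. For $i,j\le M$, we have $r_i\subsetneq r_j$ exactly when $i\le j-K$. We index patterns by $j$.

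*The bound on $\Lambda$.* Let $h$ minimize (1). Put $z_i=\sqrt{\pi_i}\,\|h_i\|$ and $T_j=\sum_{i>j-K}\sqrt{\pi_i}\,z_i$. Approximating $\psi$ by $\sum_{i\le j-K}\pi_ih_i$ shows that $e_j\le T_j^2$. Also $\|\psi\|\le T_1$.

For $t<\|\psi\|^2$, let $j\le M$ be the largest index with $T_j^2>t$. All later patterns have error at most $t$, and their total mass is $2^{-j}$. Thus $V_{\rm pred}\le\sum_{j\le M}2^jT_j^2$.

Since $\pi_i\le2^{1-i}$,
$$
2^{j/2}T_j\le\sqrt2\sum_{i>j-K}2^{(j-i)/2}z_i .
$$
This convolution kernel has $\ell^1$ norm $2^{K/2}/(1-2^{-1/2})$. Young's inequality gives $V_{\rm pred}\le12\cdot2^K\,V_{\rm eff}$.

*The bound on $\Gamma$.* Take independent $X_j\sim N(0,2^{-j})$ and $\psi=\sum_jX_j$. The choice $h_j=X_j/\pi_j$, $h_{M+1}=0$ gives $V_{\rm eff}\le3K$. With $D=2^K-1$,
$$
e_j=D\,2^{-j}-2^{-M}\quad(K\le j\le M),\qquad e_j>e_{K+1}\quad(j<K).
$$
Use (11) with $d_j=\mathbb I(j>2K)$. A linear rise from 0 to 1 over an interval of length $\ell$ has $\int\dot y^2=1/\ell$.

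- For $j\le2K$, take $y_j=0$.
- For $2K<j\le3K$, the rise can use an interval of length $e_{j-K}-e_j=D^22^{-j}$. Each such pattern contributes $D^{-2}$.
- For the complete pattern, use an interval of length $e_{2K}-e_{2K+1}=D\,2^{-2K-1}$. It contributes at most $2D^{-2}$.

Hence $V'_{\rm cf}\ge D^2/\{4(K+2)\}$, while $V'_{\rm eff}\le3K$. ∎

### A.6 Proof of Theorem 4.1

Put $O=\sum_jo_j$, so that $\rho=p(1+O)$. Since $\pi_{-j}=po_j$, the function (6) satisfies (2).

*Upper bound.* Let $\xi_j=\psi-f_{-j}$, so that $\langle\psi,\xi_j\rangle=\|\xi_j\|^2=e_{-j}$. The variance $V$ of (6) satisfies
$$
\begin{aligned}
\frac{\rho^2V}p&=\Big\|\psi+\sum_jo_j\xi_j\Big\|^2+\sum_jo_j(\|\psi\|^2-e_{-j})\\
&=(1+O)\|\psi\|^2+\sum_jo_je_{-j}+\Big\|\sum_jo_j\xi_j\Big\|^2\\
&\le(1+O)\Big(\|\psi\|^2+\sum_jo_je_{-j}\Big).
\end{aligned}
$$
It remains to show that the last bracket is at most $V_{\rm eff}$.

Let $h$ minimize (1), and let $\mathbb E_R$ average over $R$ alone. The constant 1 and the standardized indicators $\chi_j$ of $\{j\notin R\}$, for $\beta_j<1$, are orthonormal. We have
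$$
\mathbb E_R[h_R]=\psi,\qquad\mathbb E_R[\chi_jh_R]=\sqrt{o_j}\,\big(\mathbb E_R[h_R\mid j\notin R]-\psi\big).
$$
The conditional average belongs to $H_{-j}$, so its squared distance from $\psi$ is at least $e_{-j}$. Bessel's inequality gives $V_{\rm eff}\ge\|\psi\|^2+\sum_jo_je_{-j}$. Thus $V\le V_{\rm eff}/\rho$.

*Lower bound.* Use (9) with $\tau=1/M$. Then $\|X_j\|^2\le M$, and $h_r=M^{-1}\sum_{j\in r}X_j/\beta_j$ gives
$$
V_{\rm eff}\le\tau+M^{-2}\sum_jo_j\|X_j\|^2\le(1+O)/M .
$$
Every incomplete pattern has error at least $1/(2M-1)$, so $V_{\rm pred}\ge1/(2Mp)$. Hence $\Lambda\ge1/(2\rho)$, and Theorem 3.4 gives $\Gamma\ge1/(8\rho)$. ∎

### A.7 Proof of Theorem 4.2 and Remark 4.4

Let $S_l$ consist of the first $l$ elements of a uniform random ordering of $[M]$. Let $L$ be independent of the ordering, with law $(p_l)$, and put $R=S_L$. In this proof, $\mathbb E$ averages over the ordering and $L$, and functions of $Z$ are treated as Hilbert-space vectors.

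We use three facts.

*(i) Telescoping.* For vectors $a_0=0,a_1,\dots,a_M$, put $\Delta_l=a_l-a_{l-1}$ and $D(a)=\sum_{l=1}^{L}\Delta_l/q_l$. Averaging over $L$ gives $\mathbb E_LD(a)=a_M$ and
$$
\mathbb E_L\|D(a)\|^2=\sum_{l,m}\frac{\langle\Delta_l,\Delta_m\rangle}{q_{\min(l,m)}}=\sum_{l=0}^{M-1}w_l\|a_M-a_l\|^2.\tag{14}
$$
The function (7) equals $\mathbb E[D((f_{S_l})_l)\mid R]$. Its average over $R$ is therefore $f_{[M]}$, whatever the other predictions are. This verifies (2).

*(ii) Averaging over subsets.* Let $h$ be a vector-valued function on $j$-element sets, and let $\bar h_j(s)$ be its average over the $j$-element subsets of $s$. For $1\le j\le l<M$,
$$
\mathbb E\|\bar h_j(S_l)-\bar h_j([M])\|^2\le\frac{v_l}{v_j}\,\mathbb E\|h_{S_j}\|^2.\tag{15}
$$
This is a standard singular value bound for inclusion matrices, and we recall its proof. Let $U_j$ be the averaging operator from functions on $j$-sets to functions on $(j+1)$-sets, with uniform probability measures. Counting gives
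$$
(j+1)(M-j)\,U_j^*U_j=j(M-j+1)\,U_{j-1}U_{j-1}^*+(M-2j)I .
$$
Restrict to centered functions, on which $U_0=0$. By induction,
$$
(j+1)(M-j)\|U_j\|^2\le\sum_{i=1}^j(M-2i)=j(M-j-1).
$$
This says $\|U_j\|^2\le v_{j+1}/v_j$. Multiplying these bounds and working coordinatewise proves (15).

*(iii) The weighted Hardy inequality* (Muckenhoupt, 1972; see Miclo, 1999, for the discrete form). For finite nonnegative sequences $u,\nu,z$,
$$
\sum_lu_l\Big(\sum_{j\le l}\nu_jz_j\Big)^2\le4\max_k\Big\{\sum_{j\le k}\nu_j\sum_{l\ge k}u_l\Big\}\sum_j\nu_jz_j^2.\tag{16}
$$

*Upper bound.* Let $h$ minimize (1), and put $\eta_j^2=\mathbb E\|h_{S_j}\|^2$. Then $\sum_jp_j\eta_j^2=V_{\rm eff}$. Define
$$
a_l=\sum_{j=1}^{l}p_j\bar h_j(S_l)\in H_{S_l},
$$
so that $a_0=0$ and $a_M=\psi$.

Applying (14) to the scalar increments $p_j\eta_j$ gives
$$
J:=\sum_mp_m\Big(\sum_{j\le m}\frac{p_j\eta_j}{q_j}\Big)^2=\sum_{l=0}^{M-1}w_l\Big(\sum_{j>l}p_j\eta_j\Big)^2 .
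$$
The middle expression in (14) and Cauchy–Schwarz show that
$$
J\le2\sum_mp_m\eta_m\sum_{j\le m}\frac{p_j\eta_j}{q_j}\le2\sqrt{V_{\rm eff}\,J}.
$$
Hence $J\le4V_{\rm eff}$.

Next, write
$$
\psi-a_l=\sum_{j>l}p_j\bar h_j([M])-\sum_{j=1}^{l}p_j\{\bar h_j(S_l)-\bar h_j([M])\}.
$$
The first sum does not depend on the ordering, and the second has mean zero. By (15) and Minkowski's inequality,
$$
\mathbb E\|\psi-a_l\|^2\le\Big(\sum_{j>l}p_j\eta_j\Big)^2+\Big(\sum_{j=1}^{l}p_j\eta_j\sqrt{v_l/v_j}\Big)^2 .
$$
Apply (16) with $u_l=w_lv_l$, $\nu_j=p_j/v_j$ and $z_j=\eta_j\sqrt{v_j}$. This yields
$$
\sum_{l=0}^{M-1}w_l\,\mathbb E\|\psi-a_l\|^2\le4(1+B)V_{\rm eff}.\tag{17}
$$
Since $e_{S_l}\le\|\psi-a_l\|^2$, equations (14) and (17) prove Remark 4.4.

For the sharper constant in the theorem, put $a'_l=2f_{S_l}-a_l$. Then $a'_0=0$ and $a'_M=\psi$. Because $\psi-f_{S_l}$ is orthogonal to $H_{S_l}$, we have $\|\psi-a'_l\|=\|\psi-a_l\|$. Now
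$$
\phi_R=\tfrac12\,\mathbb E[D(a)\mid R]+\tfrac12\,\mathbb E[D(a')\mid R].
$$
The first conditional expectation equals $\sum_{j=1}^{|R|}(p_j/q_j)\,\bar h_j(R)$. By Minkowski's inequality given $L$, its mean squared norm is at most $J\le4V_{\rm eff}$. By Jensen's inequality, (14) and (17), the second has mean squared norm at most $4(1+B)V_{\rm eff}$. The triangle inequality gives
$$
\mathbb E\|\phi_R\|^2\le(1+\sqrt{1+B})^2\,V_{\rm eff}.
$$

*Lower bound.* Let $k$ attain (8), and put $N=\sum_{j=1}^kp_j/v_j$. Use (9) with $\tau=v_k$. The functions
$$
h_r=\frac{\bar X_r}{Nv_{|r|}}\quad(1\le|r|\le k),\qquad h_r=0\ \text{ otherwise},
$$
are feasible in (1). Since $\tau\le v_j$ for $j\le k$, they give $V_{\rm eff}\le2/N$. On the other hand,
$$
V_{\rm pred}=w_0\tau+\sum_{l=1}^{M-1}w_l\frac{\tau v_l}{\tau+v_l}\ge\frac12\sum_{l=k}^{M-1}w_lv_l .
$$
Thus $\Lambda\ge B/4$, and Theorem 3.4 gives $\Gamma\ge B/16$. ∎

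### A.8 Proof of Corollary 4.3 and Proposition 4.5

*Corollary 4.3.* For $1\le j,l<M$, we have $p_j\asymp j^{-a-1}$ and $w_l\asymp l^{a-1}$. For $k\le M/2$, the product in (8) has order
$$
\Big(\sum_{j\le k}j^{-a}\Big)\Big(\sum_{l=k}^Ml^{a-2}\Big).
$$
Its maximum has order $1$, $\log^2M$ or $M^{a-1}$ in the three cases.

For $k>M/2$, the product exceeds its value at $\lfloor M/2\rfloor$ by at most a constant times $(1-k/M)^2\log\{eM/(M-k)\}$, which is bounded. Theorem 4.2 finishes the proof. ∎

*Proposition 4.5.* Here
$$
\frac{p_j}{v_j}=\frac j{(M+1)(M-j)},\qquad w_lv_l=\frac1l+\frac1{M+1-l}.
$$
Both factors in (8) are $O(\log M)$, and both have that order at $k=M-\lceil\sqrt M\rceil$ for large $M$. So $\Gamma\asymp\log^2M$.

For this design, $\lambda_s=1/(|s|+1)$. The RAY variables of Xu et al. (2025, equation (10)) are
$$
\omega_r=\sum_{s:\,r\subseteq s\subseteq R}(-1)^{|s|-|r|}(|s|+1).
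$$
This equals $|r|+1$ if $R=r$, equals $-1$ if $R$ is $r$ with one element added, and vanishes otherwise. With tuning parameters $\alpha_r$ and $\alpha_{[M]}=1$, IBM(RAY) therefore uses
$$
\phi_r=(|r|+1)\alpha_rf_r-\sum_{j\in r}\alpha_{r\setminus\{j\}}f_{r\setminus\{j\}} .
$$

Apply Lemma A.2 to $\psi=0$, with $\mathcal U_k=\{r:|r|\ge k\}$, $t_1=1$, and $t_k=1/M$ for $2\le k\le M$. Then $f_r=\sum_{k\le|r|}\zeta_k$, and
$$
V_{\rm eff}\le\sum_k\frac{t_k}{q_k}\le\frac{M+1}M\,(2+\log M).
$$
The variance of $\phi_R$ is convex in the tuning parameters and invariant under permutations of the modalities. We may therefore assume that $(|r|+1)\alpha_r=b_{|r|}$, where $b_M=M+1$.

For $|r|=1$, we have $\|\phi_r\|^2=b_1^2$. For $|r|=k\ge2$,
$$
\|\phi_r\|^2\ge\frac{b_k^2}M+(b_k-b_{k-1})^2\ge\frac{2b_k(b_k-b_{k-1})}{\sqrt M}\ge\frac{b_k^2-b_{k-1}^2}{\sqrt M}.
$$
Each size has probability $1/(M+1)$. Summing over $k$ shows that the variance is at least $(M+1)/\sqrt M$. Dividing by the bound on $V_{\rm eff}$ proves the claim. ∎
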